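\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mag}{\textsc{Magneto}}

\title{Sharp Model Updates for Foundation Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability guarantee of \Mag{} \citep{magneto} bounds the effect of one SGD
step on a Sub-LayerNorm Transformer at initialization. Its derivation omits
queries, keys, and long gradient paths. We prove matching upper and lower bounds
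for the full encoder with softmax attention, under explicit conditions on the
gains and inputs. The constants are independent of depth, width, and context
length. For inputs with a common component, a width polylogarithmic in depth and
context length suffices. The omitted terms change the answer. With ReLU, $L$
sublayers, width $d$ and learning rate $\eta$, the worst-case update is
$\Theta(\eta d\,L^{1/(2\pi-2)})$ for every common gain $\gamma\ge1$, so no such gain
makes it independent of depth. Applying the gain $\sqrt{\log L}$ to the attention
sublayers alone gives $\Theta(\eta d)$, and this gain is optimal up to a constant.
\end{abstract}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\toprule
\textbf{Setting} & \textbf{\citet{magneto}} & \textbf{This work}\\
\midrule
Common gain $\gamma\ge1$, one token & $O(\gamma^{-2}\log L)$ & $\Theta(\gamma^{-2}L^{p})$\\
Common gain $\gamma\ge1$, worst admissible input & $O(\gamma^{-2}\log L)$ & $\Theta(L^{p})$\\
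Gain $\sqrt{\log L}$ on attention only & not considered & $\Theta(1)$\\
Smallest maximal gain with a bounded update & not considered & $\Theta(\sqrt{\log L})$\\
\bottomrule
\end{tabular}
\caption{ReLU encoders. The first three rows give $\Delta F/(\eta d)$, with
$p=1/(2\pi-2)\approx0.233$.}
\end{table}

\section{Introduction}

A general-purpose architecture should not need new tuning whenever it is made
deeper. Fixup \citep{fixup} and DeepNet \citep{deepnet} express this through the
\emph{model update}, the change in the output after one small SGD step, which
should not grow with depth. \citet{magneto} apply this criterion to Sub-LayerNorm
(Sub-LN). Let $w_l$ and $v_l$ be the initialization gains of the input and output
projections of sublayer $l$. Their main result, Theorem~3.2, states that
\begin{equation}\label{eq:old}
\Delta F\le \eta d\sum_{l=1}^L\frac{1+v_l^2/w_l^2}{v_1^2+\dots+v_L^2}
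\Big(1+\sum_{k=2}^L\frac{v_k^2}{v_1^2+\dots+v_{k-1}^2}\Big).
\end{equation}
This leads to the \Mag{} initialization $v_l=w_l=\sqrt{\log L}$. The derivation
replaces attention by its value and output projections, and it discards gradient
paths through more than two normalizations.

Other analyses keep the long paths. Power laws in depth were found for residual
networks by \citet{meanfield}, and for Pre-LN Jacobians at infinite width by
\citet{doshi}. \citet{kedia}, \citet{cowsik} and \citet{giorlandino} develop signal
propagation theories for Transformers. Closest to our question,
\citet{alekseev} computes the Pre-LN exponent under a Gaussian mean-field
approximation, with uniform attention and permutation-symmetric tokens.
\citet{yao} give a formal width-first analysis of one update without
normalization. Among rigorous results, the attention kernels of \citet{hron} and
\citet{tp2} are limits at fixed depth and context length. The depth limits of
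\citet{hayouyang} and \citet{koubbi} concern the forward pass, and \citet{kan} and
\citet{emadi} prove deterministic upper bounds. We know of no earlier two-sided
bound on the update of a finite softmax Transformer that is uniform in depth and
context length.

We prove such a bound for Sub-LN, and it differs from \eqref{eq:old} in two ways.
First, the inner sum becomes a product that depends on the activation. Second,
queries and keys add a term that a common gain cannot reduce. As a result,
\eqref{eq:old} is false in general, and the \Mag{} initialization does not bound
the update. Our bound also shows how to repair it.

The main new estimate is that a normalized attention branch maps tokens whose
cosines are at least $1-\omega\ge0$ to outputs whose cosines are at least
$1-\omega^2$, up to finite-width error. This holds at the standard logit scale and
for every context length. We use it to show that the tokens align quickly enough
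for all interactions between them to cost only a constant factor. That attention
aligns tokens is due to \citet{dong}. That alignment suppresses query and key
gradients is due to \citet{noci}.

\section{TL;DR for Practitioners}

For an $N$-layer encoder, keep the Sub-LN architecture and remove the
feed-forward weights from the list of scaled matrices.

\begin{center}
\begin{tabular}{l|c|c}
\toprule
\textbf{Weights} & \textbf{\Mag{} gain} & \textbf{Proposed gain}\\
\midrule
Query, key & $1$ & $1$\\
Value, attention output & $\sqrt{\log 2N}$ & $\sqrt{\log 2N}$\\
Feed-forward & $\sqrt{\log 2N}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

The guarantee concerns growth with depth. Our constants are not optimized, the
factor $L^{0.233}$ is modest at current depths, and we report no experiments.

\section{Sub-LN Transformers: A Sharp Update Law}

\subsection{Architecture: Sub-LayerNorm with Softmax Attention}

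Let $\Pi=I-\mathbf 1\mathbf 1^\top/d$, $\nu(x)=\Pi x/\|\Pi x\|$ and
$\LN(x)=\sqrt d\,\nu(x)$. If $\Pi x=0$, let $\nu(x)$ be a fixed centered unit
vector. The input is a fixed sequence $x^0_1,\dots,x^0_n\in\mathbb R^d$ with
$x_t^0=\LN(x_t^0)$. The $L=2N$ sublayers compute
\[
x_t^l=x_t^{l-1}+W^{l,2}\,\LN(o_t^l).
\]
For even $l$, $o_t^l=\phi(W^{l,1}\LN(x_t^{l-1}))$. For odd $l$, $o_t^l$
concatenates $d/h$ heads of a fixed dimension $h\ge64$. A head returns
\[
\sum_{a=1}^nA_{ta}z_a,\qquad
A_{ta}=\frac{e^{S_{ta}}}{\sum_b e^{S_{tb}}},\qquad
S_{ta}=\frac{\ip{q_t}{k_a}}{\sqrt h},
\]
where $q_a,k_a,z_a$ are its blocks of $W^{l,Q},W^{l,K},W^{l,1}$ applied to
$\LN(x_a^{l-1})$. The logits at a fixed position, say the first, are
$F=W^{vocab}\LN(x^L_1)\in\mathbb R^V$, with $V\ge2$.

All weights are independent, and a matrix $W$ of gain $g_W>0$ has
$\mathcal N(0,g_W^2/d)$ entries. The gains of $W^{l,1}$ and $W^{l,2}$ are $w_l$ and
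$v_l$. The gains of $W^{l,Q}$, $W^{l,K}$ and $W^{vocab}$ are $1$. As in
\citet{magneto}, the backbone matrices are $d\times d$.

\subsection{Initialization: Matching Upper and Lower Bounds}

Let $\theta$ collect all backbone matrices, and let $\mathcal L$ be the
cross-entropy loss for a label $i$. An SGD step changes $F_i$ by
$-\eta\ip{\nabla_\theta F_i}{\nabla_\theta\mathcal L}+o(\eta)$. Like
\citet{magneto}, we study the first-order term. The \emph{expected model update} is
\[
\Delta F=\eta\,\E_{W^{vocab}}\big|\ip{\nabla_\theta F_i}{\nabla_\theta\mathcal L}\big|.
\]
Training $W^{vocab}$ as well changes this by at most $\eta d$ at every depth.

Let $Z$ be a standard Gaussian. Set $\chi_l=1$ for attention sublayers and
$\chi_l=w_l^2\,\E\phi'(w_lZ)^2/\Var\phi(w_lZ)\ge1$ for feed-forward sublayers. For
ReLU this is $\pi/(\pi-1)$, a constant known from the theory of batch
normalization \citep{batchnorm}. Define
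\begin{equation}\label{eq:defs}
s_l=1+\sum_{k\le l}v_k^2,\quad
\alpha_l=\frac{v_l^2}{s_l},\quad
P_l=\prod_{k=l+1}^L\big(1+(\chi_k-1)\alpha_k\big),\quad
B=\sum_{l=1}^L\frac{1+v_l^2/w_l^2}{s_l}\,P_l.
\end{equation}
Write $y_t^l=\nu(x_t^l)$ and $G^l_{tt'}=\ip{y^l_t}{y^l_{t'}}$. Let
$\bar\rho=n^{-2}\sum_{t,t'}G^0_{tt'}$ be the mean input cosine, and let $\Sigma^0$ be
the covariance of $y^0_t$ for a uniformly random position $t$.

Fix $\beta\in(0,1/4]$. Throughout, $c,C,c_0,C_0$ and the constants in $O(\cdot)$ and
$\asymp$ are positive and depend only on $\beta$ and $h$. The constant $c_0$ is
sufficiently small and $C_0$ is sufficiently large. We use four conditions.

\begin{description}
\item[(A1) Activation.] $\phi$ is continuous and is $C^1$ outside a finite set.
Both $\sup|\phi'|$ and the total variation of $\phi'$ are at most $1/\beta$. Every
feed-forward sublayer has $|\E\phi'(w_lZ)|\ge\beta$.
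\item[(A2) Gains.] $\chi_lv_l^2\le(1-\beta)(v_{l-1}^2+v_l^2)$ for even $l$.
\item[(A3) Input.] $\bar\rho>0$, $\ \min G^0\ge-c_0\bar\rho$, and
$\max(v_1,\min G^0)\ge\beta$.
\item[(A4) Width.] $d\ge C_0(\Lambda^4+\bar\rho^{-2})\log^7(ndL/\delta)$, where
$\Lambda=1+\log s_L$ and $\delta\in(0,1)$.
\end{description}

ReLU, GELU and SiLU satisfy (A1) with $\beta=1/4$ for all gains. For ReLU, (A2)
holds whenever $v_l\le v_{l-1}$ for even $l$. This includes both the standard and
the \Mag{} initialization. We call an input \emph{admissible} if it satisfies (A3)
and (A4). For example, take normalized sums of independent standard Gaussian
token and position embeddings and one shared segment embedding. With high
probability all cosines exceed $1/4$, so polylogarithmic width suffices for
polynomially bounded gains. Without the shared embedding, the input is still
admissible with high probability when $v_1\ge\beta$ and $d$ exceeds $n^2$ by a
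polylogarithmic factor.

\paragraph{Expected Model Update for One Token}
We start with the model in which \eqref{eq:old} was derived. Here the gains are
arbitrary.

\begin{theorem}\label{thm:one}
Suppose that $n=1$, or that all input tokens are equal. Under (A1) and (A4), with
probability at least $1-\delta$ over $\theta$,
\[
\Delta F\asymp\eta d\,B
=\eta d\sum_{l=1}^L\frac{1+v_l^2/w_l^2}{s_L}
\prod_{k=l+1}^L\Big(1+\chi_k\frac{v_k^2}{s_{k-1}}\Big).
\]
This holds for any arrangement of the two kinds of sublayer, including a stack of
feed-forward sublayers only.
\end{theorem}

The estimate \eqref{eq:old} can miss this value by a power of $L$ in either
direction. For ReLU with $v_2^2=w_2^2=L$ and all other gains $1$, its right side is
at least $\eta dL$, while $B\asymp1$. Corollary~\ref{cor:uniform} gives a case in
which it is too small.

\paragraph{Expected Model Update for the Full Encoder}
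Our main result allows distinct tokens and includes the query and key updates.

\begin{theorem}\label{thm:main}
Under (A1)--(A4), with probability at least $1-\delta$ over $\theta$,
\begin{equation}\label{eq:main}
c\,\eta d\,B\ \le\ \Delta F\ \le\ C\,\eta d\,(B+P_1).
\end{equation}
If in addition
\begin{equation}\label{eq:spread}
v_1\ge\beta,\qquad\min G^0\ge\beta,\qquad\|\Sigma^0\|_F\ge\beta,
\end{equation}
then $\Delta F\asymp\eta d\,(B+P_1)$ with the same probability.
\end{theorem}

Both ends of \eqref{eq:main} are attained. Constant sequences attain the lower
end. For the upper end, let $v_1\ge\beta$ and split the positions equally between
two tokens of cosine $1/2$. Then $\|\Sigma^0\|_F=1/4$, so \eqref{eq:spread} holds.
The term $P_1$ is the contribution of the queries and keys. Both theorems are
proved in Appendix~\ref{app}, which also determines the contribution of each
matrix $W^{l,1}$ and $W^{l,2}$ separately.

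\paragraph{Derivation and Implementation}
We adopt the goal of \citet{fixup} and \citet{magneto}. Each statement below about
$\Delta F$ holds, for a given admissible input, with probability at least $1-\delta$.

\begin{framed}
\noindent\textbf{GOAL:} Choose the gains so that $\Delta F\asymp\eta d$, uniformly in
depth and context length.
\end{framed}

A common gain does not achieve this.

\begin{corollary}\label{cor:uniform}
Let $\phi$ be ReLU, $v_l=w_l=\gamma\ge1$, and $p=1/(2\pi-2)$. Then
$c\,\eta dL^p/\gamma^2\le\Delta F\le C\eta dL^p$. The lower bound is attained on
constant sequences. Under \eqref{eq:spread}, $\Delta F\asymp\eta dL^p$ for every
$\gamma\ge1$. In particular, for $\gamma=\sqrt{\log L}$ every admissible input has
$\Delta F\ge c\,\eta dL^p/\log L$.
\end{corollary}

\begin{proof}
We have $s_l\asymp l\gamma^2$ and $\alpha_k=1/k+O(k^{-2})$. Also $\chi_k-1$ is $2p$ for
even $k$ and $0$ for odd $k$. Hence $P_l\asymp(L/l)^p$ and
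$B\asymp\gamma^{-2}L^p\sum_ll^{-1-p}\asymp\gamma^{-2}L^p$.
\end{proof}

Theorem~\ref{thm:main} identifies the gains that do work. Since $1\le P_l\le P_1$
and $\log P_1\asymp\sum_l(\chi_l-1)\alpha_l$, we obtain the following criterion.
Among gains satisfying (A1), (A2) and $v_1\ge\beta$, the update is $O(\eta d)$ for all
admissible inputs \emph{if and only if}
\begin{equation}\label{eq:criterion}
\sum_{l=1}^L\frac{1+v_l^2/w_l^2}{s_l}
\qquad\text{and}\qquad
\sum_{l=1}^L\frac{(\chi_l-1)v_l^2}{s_l}
\qquad\text{stay bounded as $L$ grows.}
\end{equation}
Attention sublayers have $\chi_l=1$. Their gains therefore enlarge the denominators
without adding terms to the second sum.

\begin{corollary}\label{cor:fix}
Set $v_l=w_l=\sqrt{\log L}$ for odd $l$ and $v_l=w_l=1$ for even $l$. For every
activation satisfying (A1), every $L\ge C$ and every admissible input,
$\Delta F\asymp\eta d$. Conversely, under (A1) and (A4), any gains with
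$\max_lv_l\le\gamma$ give $\Delta F\ge c\,\eta d\,(1+\gamma^2)^{-1}\log L$ on constant
sequences.
\end{corollary}

\begin{proof}
Since $\chi_l\le\beta^{-4}$ by Lemma~\ref{lem:ffn}, (A2) holds for $L\ge C$. We have
$s_l\asymp l\log L$, so $\sum_{l\text{ even}}\alpha_l\le C$ and $P_l\asymp1$. Thus
$B\asymp\sum_l1/(l\log L)\asymp1$. For the converse, apply Theorem~\ref{thm:one}
with $B\ge\sum_l(1+l\gamma^2)^{-1}\ge(1+\gamma^2)^{-1}\log L$.
\end{proof}

\begin{framed}
\noindent\textbf{Encoder-only architecture.}
\begin{enumerate}
\item Draw every weight with variance $1/d$.
\item Multiply the value and output projections of attention by $\sqrt{\log2N}$.
Leave the other matrices as drawn.
\end{enumerate}
\end{framed}

The depth need not be known in advance. For ReLU, attention gains $\log(l+2)$ and
feed-forward gains $1$ give $s_l\asymp l\log^2(l+2)$, and so $B\asymp P_1\asymp1$ for
all $L$ at once. This parallels the summable scalings of \citet{stable}.

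\section{Conclusion}

We determined the order of the model update of Sub-LN encoders at finite width,
with softmax attention and all backbone matrices trained. The result corrects the
earlier bound and gives an initialization that meets its goal with gains of
optimal order. Like that bound, it concerns the first-order effect of SGD at
initialization. We do not treat later steps, adaptive optimizers, causal or
cross-attention, or gains that violate (A2) on non-constant inputs.

\appendix
\section{Model Update for Encoder-only Transformers}\label{app}

Put
\[
\Xi=10\log(ndL/\delta),\qquad\eps=\Xi^{7/2}d^{-1/2},\qquad
\eps_*=\Lambda\sqrt\eps+\eps/\bar\rho .
\]
We choose $C_0$ last, and no other constant depends on it. By (A4), we may
therefore take $\eps_*$ smaller, and $\Xi$ larger, than any constant that appears
below. Call an event \emph{likely} if it fails with probability at most
$Cn^2e^{-\Xi}$. We use $O(L^2)$ likely events, so their total failure probability
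is below $\delta/100$. Minima, maxima and error terms of matrices are entrywise.

\subsection{Reduction to Forward Derivatives}

Let $J_W=\partial y_1^L/\partial W$ and $J=\partial y_1^L/\partial\theta$, so that
$\|J\|_F^2=\sum_W\|J_W\|_F^2$. These derivatives exist on the events used below.
Indeed, no normalizer vanishes there, and almost surely no preactivation lies at
a kink of $\phi$.

\begin{lemma}\label{lem:reduce}
$\frac12\eta\|J\|_F^2\le\Delta F\le2\eta\|J\|_F^2$.
\end{lemma}

\begin{proof}
Write $F_j=\ip{\zeta_j}{y_1^L}$ with independent standard Gaussian vectors $\zeta_j$,
and let $\hat p=\mathrm{softmax}(F)$. Then
\[
-\ip{\nabla F_i}{\nabla\mathcal L}
=\sum_{j\ne i}\hat p_j\ip{J^\top\zeta_i}{J^\top(\zeta_i-\zeta_j)}.
\]
Since $y_1^L$ is always a unit vector, $J^\top y_1^L=0$. The vectors $J^\top\zeta_j$
are therefore independent of $\hat p$, given $\theta$. The sum has mean
$(1-1/V)\|J\|_F^2$, which gives the lower bound. Cauchy--Schwarz gives the upper
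bound.
\end{proof}

\begin{proposition}\label{prop}
Under the hypotheses of either theorem, with probability at least $1-\delta$,
\[
\|J_W\|_F^2\asymp\frac{d\,\alpha_lP_l}{g_W^2}
\quad\text{for all $l$ and }W\in\{W^{l,1},W^{l,2}\},
\]
and the sum of $\|J_W\|_F^2$ over all query and key matrices is at most $CdP_1$.
Under \eqref{eq:spread}, also $\|J_{W^{1,Q}}\|_F^2\ge cdP_1$.
\end{proposition}

The terms in the display sum to $dB$. If all tokens are equal, the query and key
derivatives vanish. Thus Lemma~\ref{lem:reduce} and Proposition~\ref{prop} imply
both theorems.

To prove the proposition, we differentiate the forward pass in a random
direction. The derivative entering a sublayer is independent of that sublayer's
weights, so no assumption on the backward pass is needed.

\subsection{Sublayer Kernels}

We use the following standard form of the Hermite expansion. Let $q,q'$ be jointly
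Gaussian standard vectors with cross-covariance $xI$, and let $\Psi$ be square
integrable with values in a Hilbert space. Then
\begin{equation}\label{eq:hermite}
\E\ip{\Psi(q)}{\Psi(q')}=\sum_{k\ge0}\|\Psi_k\|_{L^2}^2\,x^k,
\end{equation}
where $\Psi_k$ is the Hermite component of degree $k$. If $\nabla\Psi\in L^2$, the
derivative in $x$ is $\E\ip{\nabla\Psi(q)}{\nabla\Psi(q')}$.

For a feed-forward sublayer, replacing $\phi(w_lz)$ by
$\psi(z)=(\phi(w_lz)-\E\phi(w_lZ))/w_l$ does not change $\nu(o_t)$. For standard
Gaussians $Z,Z'$ of correlation $x$, let $\kappa(x)=\E\psi(Z)\psi(Z')/\E\psi(Z)^2$.

\begin{lemma}\label{lem:ffn}
We have $\beta^2\le\E\psi(Z)^2\le\beta^{-2}$ and $1\le\chi_l=\kappa'(1)\le\beta^{-4}$. On
$[0,1]$, both $\kappa$ and $\kappa'$ are nondecreasing, and
\[
\kappa(x)\ge\max\{\beta^4x,\ x-(\chi_l-1)x(1-x)\},\qquad
\kappa'(x)\ge\max\{\beta^4,\ \chi_l-C\sqrt{1-x}\}.
\]
\end{lemma}

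\begin{proof}
By \eqref{eq:hermite}, $(\E\psi')^2\le\E\psi^2\le\E\psi'^2$. Moreover, $\kappa$ is a
convex combination of the powers $x^k$, $k\ge1$, with weight
$(\E\psi')^2/\E\psi^2\ge\beta^4$ on $k=1$. Since $x-x^k\le(k-1)x(1-x)$, only the last
bound remains. We have
\[
\chi_l-\kappa'(x)=\frac{\E(\psi'(Z)-\psi'(Z'))^2}{2\,\E\psi^2}
\le C\int\Pr(z\text{ lies between }Z\text{ and }Z')\,|d\psi'|(z).
\]
The probability is at most $C\,\E|Z-Z'|\le C\sqrt{1-x}$, because $Z+Z'$ is
independent of $Z-Z'$ and has a bounded density.
\end{proof}

For attention, fix unit vectors $y_1,\dots,y_n$ with Gram matrix $G$ and mean
$\bar y$. Put $\rho=\min G$, $\omega=1-\rho$ and $\bar G=\|\bar y\|^2$. In one head,
$q_t=\Gamma y_t$ and $k_a=Ky_a$ for independent standard Gaussian $h\times d$ matrices
$\Gamma,K$. The value gain cancels in $\nu(o_t)$, so we take it to be $1$. For a
query $q$ with attention weights $A_a$, let
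\[
\Phi(q)=\sum_aA_ay_a,\qquad\Sigma=\sum_aA_a(y_a-\Phi)(y_a-\Phi)^\top .
\]
Apply \eqref{eq:hermite}, viewing $\Phi(q)$ as a square integrable function of $K$.
This gives a power series $f$ with nonnegative coefficients such that
\begin{equation}\label{eq:f}
f(G_{tt'})=\E\ip{\Phi(q_t)}{\Phi(q_{t'})}=\sum_{a,b}\E[A_{ta}A_{t'b}]\,G_{ab}.
\end{equation}
In particular, $\rho\le f(G_{tt'})\le f(1)\le1$.

\begin{lemma}\label{lem:att}
For every $n$, the following hold.
\begin{enumerate}
\item[(i)] $\|nA_{ta}\|_{L^3}\le C$ and $n^2\,\E[A_{ta}A_{t'b}]\ge1/e$.
\item[(ii)] If $\rho\ge0$, then $f'(1)\le2\omega^2$ and $f(G_{tt'})/f(1)\ge1-\omega^2$.
\item[(iii)] $f'(0)\ge c\,\|n^{-1}\sum_a(y_a-\bar y)(y_a-\bar y)^\top\|_F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=\|q\|/\sqrt h$. Then $\E\sigma^2=1$ and
$\E e^{\lambda\sigma^2}=(1-2\lambda/h)^{-h/2}$ for $\lambda<h/2$. Given $q$, the logits
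are $S_a=\sigma\ip{g}{y_a}$, where $g=K^\top q/\|q\|$ is standard Gaussian.

\emph{(i)} Jensen's inequality gives
\begin{equation}\label{eq:jensen}
nA_a\le e^{\sigma\ip{g}{y_a-\bar y}},\qquad\E[\log(nA_a)\mid q]\ge-\sigma^2/2 .
\end{equation}
The first bound yields $\E(nA_a)^3\le\E e^{18\sigma^2}\le C$, since $h>36$. The second
yields $n^2\E[A_{ta}A_{t'b}]\ge\exp\E\log(n^2A_{ta}A_{t'b})\ge1/e$.

\emph{(ii)} We have $\nabla_q\Phi=\Sigma K^\top/\sqrt h$. Given $q$, rotate
$\mathbb R^h$ so that $g$ is the first row of $K$. The other rows are independent of
$\Sigma$, so
\begin{equation}\label{eq:fprime}
f'(1)=\tfrac{h-1}{h}\,\E\|\Sigma\|_F^2+\tfrac1h\,\E\|\Sigma g\|^2 .
\end{equation}
For the first term, draw $a,b$ independently from $A$. Then $G_{ab}\in[\rho,1]$ has
mean $m=\|\Phi\|^2$, and $\|\Sigma\|_F^2$ is the mean square of
$\ip{y_a-\Phi}{y_b-\Phi}$. This variable is $G_{ab}$ centered in each index, which
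is an orthogonal projection of $G_{ab}-m$. Hence
\[
\|\Sigma\|_F^2\le\Var(G_{ab})\le(1-m)(m-\rho)\le\omega(m-\rho).
\]
For the second term, let $H(x)=\log\sum_ae^{\ip{x}{y_a}}$. At $x=\sigma g$ we have
$\nabla H=\Phi$, $\nabla^2H=\Sigma$, and Laplacian
$\triangle H=1-\|\Phi\|^2\le\omega$. Differentiating the last identity twice gives
\[
\triangle^2H=-2\|\Sigma\|_F^2+4\Phi^\top\Sigma\Phi\le\omega^2,
\]
because $\Phi^\top\Sigma\Phi$ is the variance of $\ip{\Phi}{y_a}\in[\rho,1]$. Two
Gaussian integrations by parts give
$\E\,g^\top\Sigma g=\E[\triangle H+\sigma^2\triangle^2H]\le2\omega$. The vectors $y_a$
have squared diameter $2\omega$, so $\|\Sigma\|_{op}\le\omega/2$. It follows that
$\E\|\Sigma g\|^2\le\omega^2$. Since $\E m=f(1)$, \eqref{eq:fprime} gives
\[
f'(1)\le\omega(f(1)-\rho)+\omega^2/h\le2\omega^2 .
\]
If $\rho\ge1/64$, then $\omega/h\le\rho$ and so $f'(1)\le\omega f(1)$. By convexity,
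$f(1)-f(G_{tt'})\le\omega f'(1)\le\omega^2f(1)$.

Now let $\rho<1/64$. We claim that $f(1)\le10\bar G$, which is clear if
$\bar G\ge1/10$. Otherwise $G\ge0$ gives
$\|y_a+y_b-2\bar y\|^2\le4+4\bar G\le4.4$. By \eqref{eq:jensen},
\[
n^2\E[A_aA_b]\le\E e^{2.2\sigma^2}\le(1-4.4/64)^{-32}<10,
\]
and the claim follows from \eqref{eq:f}. By (i), $f(G_{tt'})\ge\bar G/e$. Therefore
$f(G_{tt'})/f(1)\ge1/(10e)>1/32>2\rho\ge1-\omega^2$.

\emph{(iii)} The coordinates of $\sigma g=K^\top q/\sqrt h$ are orthonormal in $L^2$
and linear in $q$. Bessel's inequality and integration by parts in $g$ give
\[
f'(0)\ge\|\E[\Phi\,\sigma g^\top]\|_F^2=\|\E[\sigma^2\Sigma]\|_F^2 .
\]
Now $\Sigma=\frac12\sum_{a,b}A_aA_b(y_a-y_b)(y_a-y_b)^\top$, and \eqref{eq:jensen}
gives $n^2\E[A_aA_b\mid q]\ge e^{-\sigma^2}$. So $\E[\sigma^2\Sigma]$ dominates
$\E[\sigma^2e^{-\sigma^2}]$ times the uniform covariance in the semidefinite order.
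\end{proof}

\subsection{One Sublayer at Finite Width}

Fix also tangents $\dot y_t\perp y_t$ with $\|\dot y_t\|\le1$. Put
$T_{tt'}=\ip{\dot y_t}{\dot y_{t'}}$, $R_{tt'}=\ip{y_t}{\dot y_{t'}}$ and $r=\max|R|$.
Orthogonality gives
\begin{equation}\label{eq:R}
|R_{tt'}|\le\sqrt{1-G_{tt'}^2}\le\sqrt{2\omega}.
\end{equation}
Let $u_t=\nu(o_t)$, and let dots denote directional derivatives. For a feed-forward
sublayer, set
\[
M=\E\psi(Z)^2,\qquad U_{tt'}=\kappa(G_{tt'}),\qquad D_{tt'}=\kappa'(G_{tt'})T_{tt'}.
\]
For attention, set $M=f(1)$, $U_{tt'}=f(G_{tt'})/M$ and $D=(D^V+D^Q+D^K)/M$, where
\[
D^V_{tt'}=\sum_{a,b}\E[A_{ta}A_{t'b}]T_{ab},\qquad
D^Q_{tt'}=f'(G_{tt'})T_{tt'},\qquad
D^K_{tt'}=\E\ip{\Psi(q_t)}{\Psi(q_{t'})}.
\]
Here $\Psi(q)=h^{-1/2}\sum_aA_a\ip{q}{K'\dot y_a}(y_a-\Phi(q))$, and $K'$ is an
independent copy of $K$.

Suppose that $\rho\ge c$. Then $M\ge c$, and $D^K\ge0$ by \eqref{eq:hermite}.
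Cauchy--Schwarz and $\tr\Sigma\le\omega$ give $D^K\le\omega$, and
Lemma~\ref{lem:att}(ii) gives $|D^Q|\le2\omega^2$. Let $\chi_l'=1$ for attention and
$\chi_l'=\kappa'(\rho)$ for a feed-forward sublayer. Since $\rho\le f(1)\le1$, both
kinds of sublayer satisfy
\begin{equation}\label{eq:D}
\max|D|\le\chi_l+C\omega,\qquad\text{and}\qquad
\min D\ge\chi_l'\min T\ \text{ if }\min T\ge0 .
\end{equation}

\begin{lemma}\label{lem:layer}
Suppose that $\eps/M$ is sufficiently small, and put $\xi=(r+\eps)/M$. On a likely
event, for all $t,t'$,
\begin{gather*}
\ip{u_t}{u_{t'}}=U_{tt'}+O(\eps/M),\qquad\ip{u_t}{\dot u_{t'}}=O(\xi),\\
\ip{\dot u_t}{\dot u_{t'}}=D_{tt'}+O\big(\xi(1+\xi+|D_{tt'}|)\big).
\end{gather*}
The same holds if the inputs are fixed and one of $W^{l,1},W^{l,Q},W^{l,K}$ moves in
the direction of an independent copy of itself. In that case we take $T=G$ and
$r=0$, and keep only the term of $D$ belonging to that matrix.
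\end{lemma}

\begin{proof}
We first show that a single output coordinate, also written $o_t$, satisfies
\begin{equation}\label{eq:mom}
\E o_t=\E\dot o_t=0,\quad\E o_to_{t'}=MU_{tt'},\quad
\E o_t\dot o_{t'}=O(r),\quad\E\dot o_t\dot o_{t'}=MD_{tt'}+O(r).
\end{equation}

\emph{Feed-forward moments.} Here $o_t=\psi(z_t)$ and $\dot o_t=\psi'(z_t)\dot z_t$. The
variables $z,\dot z$ are jointly Gaussian, and $\dot z_t$ is independent of $z_t$. For
smooth $\psi$, integration by parts gives
\begin{align*}
\E o_t\dot o_{t'}&=R_{tt'}\,\E\psi'(z_t)\psi'(z_{t'}),\\
\E\dot o_t\dot o_{t'}&=T_{tt'}\,\E\psi'(z_t)\psi'(z_{t'})
+R_{tt'}R_{t't}\,\E\psi''(z_t)\psi''(z_{t'}).
\end{align*}
The density of $(z_t,z_{t'})$ is at most $(1-G_{tt'}^2)^{-1/2}$, and
$\int|\psi''|\le1/\beta$. By \eqref{eq:R}, the last term is $O(r)$. It vanishes if
$|G_{tt'}|=1$. Mollification extends these bounds to (A1).

\emph{Attention moments.} The means vanish by the sign symmetry of the value
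weights, and $\E o_to_{t'}=f(G_{tt'})$. Let $X$ list all coordinates of the queries,
keys and values of the head. Then $(X,\dot X)$ is Gaussian,
$|\E X_i\dot X_j|\le r$, and $\dot o_t=\sum_i\dot X_i\,\partial_io_t$. Put
$Y_a=1+\|q_t\|+\|k_a\|+\|z_a\|$. For $0\le m\le3$,
\begin{equation}\label{eq:l1}
\sum_{i_1,\dots,i_m}|\partial_{i_1}\cdots\partial_{i_m}o_t|\le C\sum_aA_{ta}Y_a^{m+1}.
\end{equation}
To see this, apply
$\partial_iA_{ta}=\sum_bA_{ta}A_{tb}(\partial_iS_{ta}-\partial_iS_{tb})$ repeatedly.
Each resulting term is a product $A_{ta_0}\cdots A_{ta_j}$, with $j\le m$, times a
polynomial of degree at most $m+1$ in $q_t$ and the keys and values at
$a_0,\dots,a_j$. For each tuple $(a_0,\dots,a_j)$, only $O(1)$ choices of
$(i_1,\dots,i_m)$ contribute. Bounding the polynomial by
$C(Y_{a_0}^{m+1}+\dots+Y_{a_j}^{m+1})$ and summing proves \eqref{eq:l1}.

By Jensen, H\"older and Lemma~\ref{lem:att}(i), the right side of \eqref{eq:l1} has
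second moment at most $C\sum_a\E[A_{ta}Y_a^8]\le C$. One integration by parts now
gives $|\E o_t\dot o_{t'}|\le r\sum_{i,j}\E|\partial_j(o_t\,\partial_io_{t'})|\le Cr$.
Two give
\[
\E\dot o_t\dot o_{t'}
=\sum_{i,j}\E[\dot X_i\dot X_j]\,\E[\partial_io_t\,\partial_jo_{t'}]+O(r^2).
\]
The sum is the value that the left side would have if $\dot X$ were independent of
$X$. The value, query and key blocks of $\dot X$ are mutually independent, so it
equals $D^V_{tt'}+D^Q_{tt'}+D^K_{tt'}$. This proves \eqref{eq:mom}. When a matrix
moves instead, the Gaussian tangents are independent of the forward variables and
only one block is nonzero, so \eqref{eq:mom} holds with $r=0$.

\emph{Concentration.} The $d$ neurons, or the $d/h$ heads, are independent and
identically distributed. In either case $|o_t|+|\dot o_t|\le C(1+Y)^3$, where $Y$ is
the largest absolute value of $O(n)$ centered Gaussians of variance at most $1$.
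Since $\Xi\ge\log n$, each variable averaged in \eqref{eq:mom} has $L^\Xi$ norm at
most $C\Xi^3$. The Marcinkiewicz--Zygmund inequality bounds the $L^\Xi$ norm of an
average of $m$ centered independent copies by $C\sqrt{\Xi/m}$ times that of one
copy. By Markov's inequality, on a likely event all averages over the $d$
coordinates are within $O(\eps)$ of their expectations.

In particular, $\|\Pi o_t\|^2/d=M+O(\eps)$, which gives the first estimate. Put
$\tilde o_t=\Pi\dot o_t/\|\Pi o_t\|$. Then $\ip{u_t}{\tilde o_{t'}}=O(\xi)$ and
$\ip{\tilde o_t}{\tilde o_{t'}}=D_{tt'}+O(\xi(1+|D_{tt'}|))$. The other two estimates
follow from $\dot u_t=\tilde o_t-\ip{u_t}{\tilde o_t}u_t$.
\end{proof}

\subsection{The Residual Stream}

Fix a matrix $W$ in sublayer $j$, and differentiate the network in the direction
of an independent copy $\dot W$. Let $T^l$ and $R^l$ be the matrices defined above
for $y^l,\dot y^l$. The increments of $x_t^l$ and $\dot x_t^l$ are
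$\sqrt d\,W^{l,2}u_t^l$ and $\sqrt d\,W^{l,2}\dot u_t^l$. The one exception is $l=j$
with $W=W^{j,2}$. We include it by using the matrix $[W,\dot W]$ and reading $u_t^j$
as $(u_t^j,0)$ and $\dot u_t^j$ as $(0,u_t^j)$.

Starting from $\hat G^0=G^0$ and $\hat T^0=\hat R^0=0$, define
\begin{equation}\label{eq:hat}
(\hat G^l,\hat R^l,\hat T^l)_{tt'}
=(1-\alpha_l)(\hat G^{l-1},\hat R^{l-1},\hat T^{l-1})_{tt'}
+\alpha_l\big(\ip{u^l_t}{u^l_{t'}},\ip{u^l_t}{\dot u^l_{t'}},\ip{\dot u^l_t}{\dot u^l_{t'}}\big).
\end{equation}
For $l\ge j$ put $b_l=\alpha_jP_j/P_l$. Thus $b_j=\alpha_j$,
$b_l=(1-\alpha_l+\alpha_l\chi_l)b_{l-1}\ge b_{l-1}$, and $b_L=\alpha_jP_j$. The next
lemma shows that the noise of the output projections does not accumulate with
depth.

\begin{lemma}\label{lem:stream}
For each $l$, on a likely event, $G^l=\hat G^l+O(\eps)$. For each $l\ge j$, on a likely
event, the bound $\max_t\hat T^l_{tt}\le\Xi b_l$ implies
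\[
T^l=\hat T^l+O(\eps b_l),\qquad R^l=\hat R^l+O(\eps\sqrt{b_l}).
\]
\end{lemma}

\begin{proof}
Consider the processes $\Pi x_t^k/\sqrt{s_l}$ and $\Pi\dot x_t^k/\sqrt{\Xi b_ls_l}$,
indexed by $k\le l$. For the first claim, use only the former. Let $X_k$ be a sum
or difference of two of them. Given everything before the $k$-th output
projection, $X_k-X_{k-1}$ has law $\mathcal N(0,\sigma_k^2\Pi)$ with $\sigma_k$ known.
On an extended probability space we may therefore write $X_l=X_0+\mathcal B(\tau)$,
where $\tau=\sum_k\sigma_k^2$ and $\mathcal B$ is a Brownian motion in the range of
$\Pi$. The vector $X_0$ is deterministic with $\|X_0\|^2\le4d$, and $\tau\le4$ under
the stated bound.

The martingale $\|X_0+\mathcal B(s)\|^2-\|X_0\|^2-(d-1)s$ at time $s=4$ is a Gaussian
of variance $O(d)$ plus four times a centered chi-square with $d-1$ degrees of
freedom. Its log moment generating function is at most $Cd\lambda^2$ for
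$|\lambda|\le c$. By Doob's inequality, the martingale is $O(\sqrt{d\Xi})$ on all of
$[0,4]$, except with probability $2e^{-\Xi}$.

By polarization, the inner products of our processes at $k=l$, divided by $d$, are
within $O(\sqrt{\Xi/d})$ of $\hat G^l$, $\hat R^l/\sqrt{\Xi b_l}$ and
$\hat T^l/(\Xi b_l)$. We have $\hat G^l_{tt}=1$ and $\hat R^l_{tt}=0$. Passing to
$y_t=\nu(x_t)$ and $\dot y_t=(I-y_ty_t^\top)\Pi\dot x_t/\|\Pi x_t\|$ thus adds errors of
the same order. Finally, $\Xi\sqrt{\Xi/d}\le\eps$.
\end{proof}

From now on we apply Lemma~\ref{lem:layer} conditionally on the preceding
sublayers, and work on the intersection of the likely events.

\subsection{Alignment of Tokens}

Let $\tau_l=\sum_{k\le l}\alpha_k$. Since $\alpha_k\le\log(s_k/s_{k-1})$, we have
$\tau_L\le\Lambda$.

\begin{lemma}\label{lem:align}
For $1\le l\le L$, we have $\min G^l\ge c$ and $1-\min G^l\le\omega_l$, where
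$\omega_l:=C(e^{-c\tau_l}+\eps)$. Moreover,
\begin{equation}\label{eq:sum}
\sum_{l=1}^L\alpha_l\sqrt{\omega_{l-1}}\le C .
\end{equation}
\end{lemma}

\begin{proof}
As $\alpha_l\le1$, comparison with an integral gives
$\sum_l\alpha_le^{-c\tau_{l-1}}\le C$. Together with $\Lambda\sqrt\eps\le1$, this proves
\eqref{eq:sum}. If all input tokens are equal, they stay equal and nothing else is
needed. The rest of this proof is the only place where (A2) and the alternation of
sublayers are used.

\emph{The first layer.} Write $\hat\rho_l=\min\hat G^l$ and take $c_0\le1/6$. The
matrix $G^0+c_0\bar\rho$ has nonnegative entries. By \eqref{eq:f} and
Lemma~\ref{lem:att}(i), the first sublayer satisfies
\begin{equation}\label{eq:first}
\bar\rho/6\le(1/e-c_0)\bar\rho\le f(G^0_{tt'})\le M\le C\bar\rho,\qquad
n^{-2}\sum_{a,b}|G^0_{ab}|\le2\bar\rho .
\end{equation}
Since $\eps/\bar\rho$ is small, Lemma~\ref{lem:layer} gives
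$\ip{u^1_t}{u^1_{t'}}\ge c$, with $c$ independent of $c_0$. Thus
$\hat\rho_1\ge(1-\alpha_1)\min G^0+c\alpha_1$. By (A3), either $\min G^0\ge\beta$, or
$\alpha_1\ge\beta^2/2$ and $\min G^0\ge-c_0$. For small $c_0$, both cases bound
$\hat\rho_1$ below by a positive constant. Lemma~\ref{lem:ffn} then gives
$\hat\rho_2\ge\beta^4\hat\rho_1-C\eps\ge c_1$ for a constant $c_1\in(0,1/2]$.

\emph{Later layers.} Let $l\ge4$ be even and suppose that
$\hat\rho_{l-2}\ge\rho\ge c_1$. Put $\omega=1-\rho$, $\alpha=\alpha_{l-1}$ and
\[
\rho'=(1-\alpha)\rho+\alpha(1-\omega^2)=\rho(1+\alpha\omega).
\]
Lemmas~\ref{lem:att}(ii), \ref{lem:layer} and \ref{lem:stream} give
$\hat\rho_{l-1}\ge\rho'-C\alpha\eps$. Since $\kappa$ is nondecreasing and Lipschitz on
$[0,1]$,
\[
\hat\rho_l\ge\rho'-\alpha_l(\rho'-\kappa(\rho'))-C(\alpha+\alpha_l)\eps .
\]
Let $\chi_*=\chi_l-1+\beta\ge\beta$. Condition (A2) reads
$\chi_*v_l^2\le(1-\beta)v_{l-1}^2$. This and Lemma~\ref{lem:ffn} give, respectively,
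\[
\alpha_l\le\frac{(1-\beta)\alpha}{\chi_*+(1-\beta)\alpha}\le\frac\alpha\beta,\qquad
\rho'-\kappa(\rho')\le\rho'\min(1,\chi_*\omega)\le\rho\omega(\chi_*+\alpha).
\]
Also
\[
\frac{(1-\beta)(\chi_*+\alpha)}{\chi_*+(1-\beta)\alpha}
=1-\frac{\beta\chi_*}{\chi_*+(1-\beta)\alpha}\le1-\frac{\beta^2}2 .
\]
Combining these bounds yields
\[
\hat\rho_l\ge\rho+\tfrac12\beta^2\alpha\rho\omega-C\alpha\eps .
\]
Taking $\rho=c_1$ shows that $\hat\rho_l\ge c_1$, which continues the induction.
Taking $\rho=\hat\rho_{l-2}$ gives
$1-\hat\rho_l\le(1-c\alpha)(1-\hat\rho_{l-2})+C\alpha\eps$. Since
$\tau_l-\tau_{l-2}\le C\alpha$, iteration gives $1-\hat\rho_l\le C(e^{-c\tau_l}+\eps)$
for even $l$. For odd indices use $\hat\rho_{l-1}\ge\hat\rho_{l-2}-C\eps$.
Lemma~\ref{lem:stream} transfers the bounds to $G^l$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

Fix $W$ in sublayer $j$. For $l\ge j$, let
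\[
\lambda_l=\frac{\max_t\hat T^l_{tt}}{b_l},\qquad
\mu_l=\frac{\min\hat T^l}{b_l},\qquad
\hat r_l=\frac{\max|\hat R^l|}{\sqrt{b_l}},\qquad
r_l=\frac{\max|R^l|}{\sqrt{b_l}} .
\]

\paragraph{Step 1: the perturbed sublayer.}
We have $\hat T^j_{tt'}/b_j=\ip{\dot u^j_t}{\dot u^j_{t'}}$. For an output or value
matrix this is $U_{tt'}+O(\eps/M)$. For a feed-forward input matrix it is
$G^{j-1}_{tt'}\kappa'(G^{j-1}_{tt'})+O(\eps)$. By Lemma~\ref{lem:align},
Lemma~\ref{lem:ffn} and \eqref{eq:first},
\begin{equation}\label{eq:inject}
c\le\mu_j\le\lambda_j\le C\qquad\text{for }W\in\{W^{j,1},W^{j,2}\}.
\end{equation}

For a query or key matrix we claim that $\lambda_j\le C\omega_{j-1}$. If $j>1$, this
follows from the bounds on $D^Q$ and $D^K$ before \eqref{eq:D}. If $j=1$, then
\[
MD_{tt}=\E\Big\|\sum_aA_{ta}\Big(\dot S_{ta}-\sum_bA_{tb}\dot S_{tb}\Big)y^0_a\Big\|^2
\le\frac C{n^2}\sum_{a,b}|G^0_{ab}|\le CM .
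\]
For the first inequality, expand the square and use H\"older with exponents
$3,3,6,6$. The inner brackets are bounded in $L^6$ by Jensen's inequality and
Lemma~\ref{lem:att}(i). The second inequality is \eqref{eq:first}. As $D$ is
positive semidefinite, $\max|D|\le C$, and the claim follows.

If $W=W^{1,Q}$ and \eqref{eq:spread} holds, Lemma~\ref{lem:att}(iii) gives
$D_{tt'}=G^0_{tt'}f'(G^0_{tt'})/M\ge\beta f'(0)\ge c$. So \eqref{eq:inject} holds for
this matrix too. In all cases $\hat r_j\le C\eps_*$.

\paragraph{Step 2: upper bound.}
Let $l>j$ and suppose that $\lambda_{l-1}\le\Xi$. Lemma~\ref{lem:stream} gives
$\|\dot y_t^{l-1}\|^2\le(\lambda_{l-1}+C\eps)b_{l-1}$. Divide the tangents by the square
root of this bound and apply Lemma~\ref{lem:layer}. With \eqref{eq:R} and
\eqref{eq:D}, we get
\[
\|\dot u_t^l\|^2\le(\chi_l+C\sqrt{\omega_{l-1}})(\lambda_{l-1}+C\eps)\,b_{l-1}.
\]
By \eqref{eq:hat} and the recursion for $b_l$,
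\[
\lambda_l\le(1+C\alpha_l\sqrt{\omega_{l-1}})\lambda_{l-1}+C\alpha_l\eps .
\]
Now \eqref{eq:sum} gives
\begin{equation}\label{eq:upper}
\lambda_l\le C(\lambda_j+\Lambda\eps)\le C .
\end{equation}
This is below $\Xi$, so the induction continues up to $l=L$.

\paragraph{Step 3: the cross terms are small.}
The same application of Lemma~\ref{lem:layer} gives
$\hat r_l\le\hat r_{l-1}+C\alpha_l(r_{l-1}+\eps)$, and Lemma~\ref{lem:stream} gives
$r_l\le\hat r_l+C\eps$. Hence $r_l\le C\eps_*e^{C\tau_l}$. On the other hand,
\eqref{eq:R} and \eqref{eq:upper} give
$r_l\le C\sqrt{\omega_l}\le C(e^{-c\tau_l}+\sqrt\eps)$. Combine the two bounds using
$\min(x,y+z)\le x^sy^{1-s}+z$, with a small constant $s>0$. This yields
$r_l\le C\eps_*^{s}e^{-c\tau_l}+C\sqrt\eps$, and so
\begin{equation}\label{eq:cross}
\sum_{l>j}\alpha_l(r_{l-1}+\eps)\le C\eps_*^{s}+C\Lambda\sqrt\eps\le C\eps_*^{s}.
\end{equation}

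\paragraph{Step 4: lower bound.}
Suppose that $\mu_j\ge c$. As long as $\mu_{l-1}\ge C\eps$, Lemma~\ref{lem:stream} gives
$\min T^{l-1}\ge(\mu_{l-1}-C\eps)b_{l-1}\ge0$. Lemma~\ref{lem:layer} and \eqref{eq:D}
then give
\[
\mu_l\ge\vartheta_l\,\mu_{l-1}-C\alpha_l(r_{l-1}+\eps),\qquad
\vartheta_l=\frac{1-\alpha_l+\alpha_l\chi_l'}{1-\alpha_l+\alpha_l\chi_l}.
\]
By Lemma~\ref{lem:ffn}, $c\le\vartheta_l\le1$ and
$1-\vartheta_l\le C\alpha_l\sqrt{\omega_{l-1}}$. So $\prod_l\vartheta_l\ge c$ by
\eqref{eq:sum}. With \eqref{eq:cross}, we obtain $\mu_l\ge c\mu_j-C\eps_*^{s}$. For
small $\eps_*$ this is at least a positive constant, so the induction continues up
to $l=L$.

\paragraph{Step 5: removing the random direction.}
Lemma~\ref{lem:stream} gives $\|J_W\dot W\|^2=T^L_{11}=\hat T^L_{11}+O(\eps b_L)$.
Whenever \eqref{eq:inject} holds, Steps 2 and 4 show that
$\|J_W\dot W\|^2\asymp\alpha_jP_j$. For a query or key matrix, \eqref{eq:upper} and
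$\Lambda\eps\le\sqrt\eps$ give $\|J_W\dot W\|^2\le C\sqrt{\omega_{j-1}}\,\alpha_jP_1$.

Given $\theta$, the variable $\|J_W\dot W\|^2$ is a nonnegative Gaussian quadratic
form with mean $g_W^2\|J_W\|_F^2/d$. It is at most twice its mean with probability
at least $1/2$, by Markov's inequality. It is at least half its mean with
probability at least $1/12$, by the Paley--Zygmund inequality. Each deterministic
bound above therefore also holds for the mean. The cost is a factor $2$ in the
bound and a factor $12$ in its failure probability.

A union bound over the matrices leaves a failure probability below $\delta$.
Finally, by \eqref{eq:sum}, the query and key matrices contribute at most
$CdP_1\sum_j\alpha_j\sqrt{\omega_{j-1}}\le CdP_1$. This proves
Proposition~\ref{prop}, and with it Theorems~\ref{thm:one} and~\ref{thm:main}.
\qed

\end{document}
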